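# A short proof of the variance and risk bounds for the Graphical Nadaraya Watson estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Graphical Nadaraya Watson estimator predicts the label of a node by the mean label of its neighbours. Gjorgjevski showed that on a latent position random graph its variance has the order of the inverse expected degree, which gives consistency however slowly the degree grows. His proof decouples the random weights and controls their second moment with Bernstein's inequality. We prove each half of the variance bound in a few lines, under the same hypotheses. The lower bound is one application of the Cauchy–Schwarz inequality. The upper bound comes from an identity known in importance sampling, which leaves only the variances of two independent sums to compute. Neither half needs decoupling, a tail bound, an inverse moment of the degree, or the conditional law of the neighbours. The constant improves from $261B^2+65\sigma^2$ to $4(B^2+\sigma^2)$, and the risk bound follows.

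## 1 Introduction

### 1.1 Nonparametric regression and ratio estimators

**Local averages** With random design points, a local average has a random denominator that may be small or zero. The textbook treatment for weights in $\{0,1\}$ is in Györfi, Kohler, Krzyżak and Walk [6, Chapters 4 and 5]. One conditions on which points are selected, bounds an inverse moment of their binomial count (Lemma 4.1 there), and adds a term for the event that no point is selected.

**Importance sampling** Self-normalized importance sampling also has a random denominator. The usual device there is to compare the ratio with its numerator divided by the *expected* denominator, and to use that the ratio is bounded. See Crisan and Doucet [2] and Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1]. Our upper bound borrows this device, and its noiseless case is essentially [1, Theorem 2.1] with Bernoulli weights.

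That theorem needs bounded observations, and its extension [1, Theorem 2.3] needs more than two moments. Neither covers noise that only has a finite variance. What we add is that the ratio need only be bounded in mean square, conditionally on the denominator.

### 1.2 Regression on Latent Position Models

In the Latent Position Model of Hoff, Raftery and Handcock [7], each node has a hidden position, and the positions determine the edge probabilities. The theorem reproved here is from Gjorgjevski's report [3]. His argument, also given in [4], introduces reciprocal degrees indexed by sets of nodes and shows that the resulting summands are uncorrelated. It then computes the first moment of a reciprocal degree exactly and bounds the second by Bernstein's inequality.

Gjorgjevski, Keriven, Barthelmé and De Castro [5] return to the bound and allow unequal noise variances. As we recall it (we have not rechecked these two details), their proof keeps the decoupling and gives the constant $9B^2+2\sigma^2$. Remark 2.3 covers that version as well.

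### 1.3 Framework

Fix $n\ge1$, a point $x\in\mathbb R^d$ and a symmetric measurable kernel $k_n$ with values in $[0,1]$. For $1\le i\le n$, let $X_i$ have density $p$, let $U_i$ be uniform on $[0,1]$, and let $\epsilon_i$ be centered with variance $\sigma^2<\infty$. All these variables are independent.

Let $f$ be measurable with $|f|\le B$, where $B>0$. The label of node $i$, and the indicator that it is joined to the node at $x$, are

$$Y_i=f(X_i)+\epsilon_i,\qquad a_i=I\big(U_i\le k_n(x,X_i)\big).$$

With the convention $0/0=0$, put

$$N=\sum_{i=1}^n a_i,\qquad S=\sum_{i=1}^n a_iY_i,\qquad w_i=\frac{a_i}{N},\qquad \hat f=\hat f_{GNW}(x)=\frac SN=\sum_{i=1}^n w_iY_i .$$

The weights $w_i$ are nonnegative and sum to $I(N>0)$. We write $E_\epsilon$ for expectation over the noise alone, so that $X_i$, $a_i$, $w_i$ and $N$ are constants under $E_\epsilon$.

### 1.4 Expected local degrees

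In the notation of [3],

$$c_n(x)=\int k_n(x,z)p(z)\,dz,\qquad d_n(x)=nc_n(x),\qquad b_n(f,x)=\frac{1}{c_n(x)}\int f(z)k_n(x,z)p(z)\,dz .$$

We assume $c_n(x)>0$ and abbreviate these quantities to $c_n$, $d_n$ and $b_n$. Then

$$Ea_i=c_n,\qquad EN=d_n,\qquad ES=d_nb_n. \tag{1}$$

### 1.5 Strategy

The central result of [3] (Lemmas 2.4 and 2.6 there) is

$$\frac{\sigma^2(1-e^{-d_n})^2}{d_n}\le E(\hat f-b_n)^2\le\frac{261B^2+65\sigma^2}{d_n}. \tag{2}$$

In both directions we arrange for the denominator $N$ to cancel. For the lower bound we correlate $\hat f$ with the total noise of the neighbours. For the upper bound we use the equation $N\hat f=S$.

**Outline** Section 2 contains the whole proof of (2). Section 3 bounds the bias and Section 4 collects the main theorem. The appendix treats the separate tail bounds of [3]. Sections 2–4 use no result from the references.

## 2 Bounding the variance at a point

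### 2.1 Lower bound

**Lemma 2.1.**
$$\operatorname{Var}(\hat f)\ge\frac{\sigma^2(1-e^{-d_n})^2}{d_n}.$$

*Proof.* We may assume $\sigma>0$. Let $Z=\sum_i a_i\epsilon_i$. Since $a_i^2=a_i$,

$$E_\epsilon Z=0,\qquad E_\epsilon Z^2=\sigma^2N,\qquad E_\epsilon(\hat fZ)=\sigma^2\sum_i w_ia_i=\sigma^2I(N>0).$$

By Cauchy–Schwarz,

$$\operatorname{Var}(\hat f)\ge\frac{\operatorname{Cov}(\hat f,Z)^2}{\operatorname{Var}(Z)}=\frac{\sigma^2P(N>0)^2}{d_n},$$

and $P(N=0)=(1-c_n)^n\le e^{-d_n}$. □

### 2.2 Upper bound

**Lemma 2.2.**
$$E(\hat f-b_n)^2\le\frac{4(B^2+\sigma^2)}{d_n}.$$

*Proof.* We have $N\hat f=S$, including when $N=0$. By (1), this can be written as

$$d_n(\hat f-b_n)=(S-ES)-(N-EN)\hat f. \tag{3}$$

Put $m=B^2+\sigma^2$. Then $E_\epsilon Y_i^2\le m$, and by convexity $E_\epsilon\hat f^2\le\sum_iw_iE_\epsilon Y_i^2\le m$. Square (3), use $(u-v)^2\le2u^2+2v^2$, and take expectations, first over the noise. Since $S$ and $N$ are sums of independent terms,

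$$\begin{aligned}
d_n^2\,E(\hat f-b_n)^2&\le2\operatorname{Var}(S)+2m\operatorname{Var}(N)\\
&\le2\sum_iE(a_iY_i^2)+2m\sum_iEa_i\;\le\;4m\,d_n .\qquad\square
\end{aligned}$$

Since $\operatorname{Var}(\hat f)\le E(\hat f-b_n)^2$, the proof of (2) is complete. The following refinement is not used later.

**Remark 2.3.** The constant can be lowered to $4B^2+2\sigma^2$, even if one only assumes $E\epsilon_i^2\le\sigma^2$. Averaging over the noise and applying Lemma 2.2 to the noiseless labels gives

$$E(\hat f-b_n)^2\le \frac{4B^2}{d_n}+\sigma^2E\sum_iw_i^2 .$$

For $N\ge1$,

$$d_n^2\sum_iw_i^2=\frac{d_n^2}{N}=2d_n-N+\frac{(N-d_n)^2}{N}\le2d_n-N+(N-d_n)^2 .$$

The inequality between the two ends also holds for $N=0$. The right end has mean at most $2d_n$, so $E\sum_iw_i^2\le2/d_n$.

## 3 Controlling the bias at a point

The arguments of this section are the standard ones for kernel estimators. The report [3] refers to kernel and function assumptions without listing them, so we state those used in its proofs.

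**Kernel assumptions** We have $k_n(x,z)=\rho_nK((x-z)/h_n)$ with $0<\rho_n\le1$ and $h_n>0$. The function $K\colon\mathbb R^d\to[0,1]$ is even, is at least $1/2$ for $\|u\|\le r$, and vanishes for $\|u\|>M$, where $0<r\le M$.

**Function assumptions** Besides $|f|\le B$, we have $|f(y)-f(z)|\le L\|y-z\|^\alpha$ on $\operatorname{supp}p$, where $0<\alpha\le1$.

**Lemma 3.1.** *Under these assumptions, every $x\in\operatorname{supp}p$ satisfies $c_n>0$ and $|b_n-f(x)|\le L(Mh_n)^\alpha$.*

*Proof.* By the definition of the support, $c_n\ge\frac12\rho_nP(\|X_1-x\|\le rh_n)>0$. The number $b_n$ is the mean of $f$ under the probability density $k_n(x,\cdot)p/c_n$. This density is carried by the points of $\operatorname{supp}p$ within distance $Mh_n$ of $x$, and there $|f-f(x)|\le L(Mh_n)^\alpha$. □

The next lemma serves only to express the risk in terms of the degree.

**Lemma 3.2.** *Suppose also that $h_n\to0$ and that $p$ is positive and continuous at $x$. Then $d_n/n=\Theta(\rho_nh_n^d)$. If moreover, near $x$, $f$ has a Lipschitz gradient and $p$ is $\beta$-Hölder with $0<\beta\le1$, then $b_n-f(x)=O(h_n^{1+\beta})$.*

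*Proof.* Let $J_n=\int K(u)p(x+h_nu)\,du$, which tends to $p(x)\int K>0$. Substituting $z=x+h_nu$ gives $d_n/n=\rho_nh_n^dJ_n$ and

$$b_n-f(x)=\frac1{J_n}\int K(u)\,[f(x+h_nu)-f(x)]\,p(x+h_nu)\,du .$$

Under the extra smoothness, the factor multiplying $K(u)$ equals $h_np(x)\nabla f(x)\cdot u+O(h_n^{1+\beta})$, uniformly for $\|u\|\le M$. The linear term integrates to zero because $K$ is even. □

## 4 Risk convergence for a fixed point

### 4.1 Main results

**Theorem 4.1.** *(i) In any Latent Position Model, for every $n\ge1$, every $f$ with $|f|\le B$ and every $x$ with $d_n(x)>0$,*

$$\frac{\sigma^2(1-e^{-d_n(x)})^2}{d_n(x)}\le\operatorname{Var}\big(\hat f_{GNW}(x)\big)\le E\big(\hat f_{GNW}(x)-b_n(f,x)\big)^2\le\frac{4(B^2+\sigma^2)}{d_n(x)} .$$

*In particular, the variance is $\Theta(1/d_n(x))$ when $\sigma>0$ and $d_n(x)$ stays away from zero.*

*(ii) Under the kernel and function assumptions, for every $x\in\operatorname{supp}p$,*

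$$E\big(\hat f_{GNW}(x)-f(x)\big)^2\le\frac{8(B^2+\sigma^2)}{d_n(x)}+2L^2(Mh_n)^{2\alpha}.$$

*In particular, the risk tends to zero if $h_n\to0$ and $d_n(x)\to\infty$, however slowly.*

*Proof.* Part (i) is Lemmas 2.1 and 2.2. Part (ii) follows from Lemmas 2.2 and 3.1, because

$$E(\hat f-f(x))^2\le2E(\hat f-b_n)^2+2(b_n-f(x))^2. \tag{4}$$

□

**Corollary 4.2.** *In the setting of (ii), let $h_n\to0$ and $\inf_n\rho_n>0$, and let $p$ be positive and continuous at $x$. Suppose that $d\le2\alpha$, or that the extra smoothness of Lemma 3.2 holds and $d\le2+2\beta$. Then*

$$E\big(\hat f_{GNW}(x)-f(x)\big)^2=O\Big(\max\Big(\frac1{d_n(x)},\frac{d_n(x)}n\Big)\Big). \tag{5}$$

*Proof.* In either case Lemmas 3.1 and 3.2 give $(b_n-f(x))^2=O(h_n^d)=O(d_n/n)$. Apply (4) and Lemma 2.2. □

### 4.2 Discussion

**Remark 4.3 (The risk statement in [3])** The display in Theorem 4.1 of [3] is unfinished. Part (ii) above is the bound that its Lemmas 2.6 and 3.2 yield, with a smaller constant and no condition on the distance to the boundary.

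The abstract of [3] announces (5) without conditions on $\rho_n$ or $d$. In that generality (5) is false, even for $C^\infty$ functions. Take $p$ uniform on $[-1,1]^d$, $K(u)=I(\|u\|\le1)$, $x=0$, and a smooth bounded $f$ equal to $\|z\|^2$ on the cube. For $h_n\le1$ we have $b_n-f(0)=\frac d{d+2}h_n^2$. By Lemma 2.2 and the triangle inequality, the square root of the risk is within $O(d_n^{-1/2})$ of this number. In both cases below $d_n=\Theta(\sqrt n)$, so (5) would give a risk of $O(n^{-1/2})$.

- If $h_n=1$ and $\rho_n=n^{-1/2}$, the risk has a positive limit.
- If $\rho_n=1$, $h_n=n^{-1/(2d)}$ and $d\ge5$, the risk is $\Theta(n^{-2/d})$.

So a condition on $\rho_n$ is needed, and the range $d\le4$ that Corollary 4.2 gives for $\beta=1$ cannot be enlarged.

**Remark 4.4 (Comparison with other proofs)** Identity (3) replaces the decoupling, the analysis of cross terms, Bernstein's inequality and the separate treatment of isolated nodes in [3, 4]. The covariance in Lemma 2.1 replaces the exact mean of the reciprocal degree, and it bounds the variance itself, which is stronger than the left half of (2).

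One could also shorten [3] by adapting the conditioning argument of [6], which can give a better constant than 4. That route must show that the neighbours' positions are conditionally i.i.d., estimate a binomial inverse moment, and handle $N=0$.

Lemma 2.2 needs none of these steps. Its proof uses only that $0\le a_i\le1$, that the pairs $(a_i,Y_i)$ are pairwise independent, and that $E(Y_i^2\mid a_1,\dots,a_n)\le m$. With $d_n=EN$ and $b_n=ES/EN$, the same lines therefore apply to deterministic latent positions and to the classical Nadaraya Watson weights $a_i=k_n(x,X_i)$, where $N$ need not be binomial.

## 5 Appendix: concentration properties

The appendix of [3] proves tail bounds for Gaussian noise. They are not needed above, but clearing the denominator shortens their proof too. We use Chernoff's method and Hoeffding's lemma [8]: if $|V|\le B$, then $Ee^{\lambda(V-EV)}\le e^{\lambda^2B^2/2}$ for all real $\lambda$.

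**Theorem 5.1.** *Let the noise be Gaussian and let $m=B^2+\sigma^2$. For every $\delta>0$,*

$$P(|\hat f-b_n|\ge\delta)\le2\exp\Big(-\frac{d_n\delta^2}{2m+\delta^2}\Big).$$

*Proof.* Let $T_\pm=\sum_ia_i\big(\pm(Y_i-b_n)-\delta\big)$. If $|\hat f-b_n|\ge\delta$, then $T_+\ge0$ or $T_-\ge0$ (both vanish when $N=0$). Given $a_i=1$, the variable $f(X_i)$ has mean $b_n$ and is independent of $\epsilon_i$, so

$$E\big(e^{\pm\lambda(Y_i-b_n)}\mid a_i=1\big)\le e^{\lambda^2m/2}.$$

With $\lambda=\delta/m$ and $t=\delta^2/(2m)$, Markov's inequality gives

$$P(T_\pm\ge0)\le Ee^{\lambda T_\pm}\le(1-c_n+c_ne^{-t})^n\le\exp\big(-d_n(1-e^{-t})\big).$$

Finally, $1-e^{-t}\ge t/(1+t)=\delta^2/(2m+\delta^2)$. □

For $\delta<3B$ the bound is at most $2\exp(-Hnc_n\delta^2)$, where $H=\min\big(\frac1{22B^2},\frac1{4\sigma^2}\big)$. Since $c_n\ge c_n^2$, this implies Theorem 6.5 of [3]. Theorem 6.8 there, for a random point, follows by integrating over $x$ against $p$.

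## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32 (2017). arXiv:1511.06196.

[2] D. Crisan and A. Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing* 50 (2002).

[3] M. Gjorgjevski. *Graphical Nadaraya Watson estimator.* Report, May 2022.

[4] M. Gjorgjevski. *The Graphical Nadaraya-Watson Estimator on Latent Position Models.* arXiv:2303.17229.

[5] M. Gjorgjevski, N. Keriven, S. Barthelmé and Y. De Castro. Node regression on latent position random graphs via local averaging. *Journal of Machine Learning Research* 27 (2026), 1–49. arXiv:2410.21987.

[6] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.

[7] P. D. Hoff, A. E. Raftery and M. S. Handcock. Latent space approaches to social network analysis. *Journal of the American Statistical Association* 97 (2002).

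[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963).
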